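# The price of not knowing the prior in the estimation of equatorial qubit mixed states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $N$ copies of a qubit state, a single measurement maximizes the mean fidelity for all isotropic priors on the Bloch ball. This fails for rotation-invariant priors on the equatorial plane. We ask how much fidelity is lost there if the measurement must be fixed before the prior is known. Nothing need be lost if and only if $N\le3$. For $N\ge4$ the smallest worst-case loss lies between two constant multiples of $N^{-3/2}$. An explicit measurement attains this order, whereas the standard one, total spin followed by phase, has a worst-case loss of order $1/N$. For a fixed prior whose density has a finite positive limit at the centre, the standard measurement falls short of the optimum by an explicit multiple of $(\ln N)/N^2$, and the new one removes this term. If the prior is also smooth and vanishes near the pure states, the optimal fidelity itself has a term of order $(\ln N)/N^2$, which we compute.

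## I. Introduction

A measuring device is often built before one knows which source it will be used on. In Bayesian state estimation this matters, because a change of prior is easily absorbed in the processing of the data but not in the apparatus. The aim of this work is to find what it costs to fix the apparatus in advance, for qubit states with unknown purity and phase.

For isotropic priors on the whole Bloch ball it costs nothing, since one collective measurement is optimal for all of them [1,2]. Bagan, Ballester, Gill, Monras and Muñoz-Tapia [2] found that this is no longer so on the equatorial plane. They proposed a prior-independent substitute, which we call the *canonical scheme*: measure the total spin $j$, and then the canonical phase [3,4]. Its mean fidelity is $1-1/(2N)+o(1/N)$, which is optimal to that order. They stated that it is exactly optimal for $N\le5$, gave a counterexample for $N=6$, and described the failure as confined to priors sharply peaked at the centre. Gill [5, Sec. 4.2] noted that it was unknown whether the dependence on the prior persists for all $N$.

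The first-order theory is now well developed [6,7], and there are general finite-sample bounds on Bayesian incompatibility [8,9]. The work closest to ours is that of Aziz, Smerzi and Wang [10], on locally unbiased estimation at a known operating point. For the equatorial qubit at small purity $r$, they show that the normalized error exceeds the Holevo bound by an amount of order $1/(\sqrt N+Nr^2)$. They also compute the crossover at $r\sim N^{-1/4}$. The same scale appears below. Their measurements, however, depend on the operating point, and their bounds do not cover Bayes estimators, which are biased.

Here the phase is uniformly distributed, and a *prior* is any probability measure $w$ for the purity $r\in[0,1]$. Let $F(O,w)$ be the mean fidelity of a measurement $O$ on the $N$ copies, followed by the best guess for $w$. Let $F^{\rm opt}(w)=\sup_OF(O,w)$. The price of not knowing the prior is the regret

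$$
\mathcal R_N(O)=\sup_w\,[F^{\rm opt}(w)-F(O,w)],\qquad \mathcal R_N=\inf_O\mathcal R_N(O).
$$

We introduce a prior-independent *latitude scheme*. When $j<N^{3/4}$, it inserts between the two canonical steps an unsharp measurement of the latitude of the total spin, with resolution $N^{-1/4}$. We prove the following.

**Result 1.** *For $N\le3$ the canonical scheme is optimal for every prior. There are constants $c,C>0$ such that, for all $N\ge4$,*

$$
cN^{-3/2}\le\mathcal R_N\le\mathcal R_N(O^{\rm lat})\le CN^{-3/2},\qquad \frac cN\le\mathcal R_N(O^{\rm can})\le\frac CN .
$$

**Result 2.** *Fix a prior which, near $r=0$, has a density $W(t)$ with respect to $t=r^2$, with $W(t)\to W_0\in(0,\infty)$ as $t\to0$. Then*

$$
F^{\rm opt}-F^{\rm can}=\Big(\frac{W_0}{16}+o(1)\Big)\frac{\ln N}{N^2},\qquad F^{\rm opt}-F^{\rm lat}=o\Big(\frac{\ln N}{N^2}\Big).
$$

**Result 3.** *Suppose in addition that $dw=W(t)\,dt$ on $[0,1]$, where $W$ is continuously differentiable, vanishes near $t=1$, and satisfies $\int_{W>0}W'^2/W\,dt<\infty$. Then*

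$$
F^{\rm opt}=1-\frac1{2N}-\Big(\frac{W_0}{16}+o(1)\Big)\frac{\ln N}{N^2}.
$$

Result 1 answers the question in [5], and corrects the range $N\le5$ of [2] to $N\le3$. Result 2 covers the flat prior on the disc ($W_0=1$) and the Bures prior $r\,dr/\sqrt{1-r^2}$ ($W_0=1/2$). Neither is peaked at the centre, yet for both the canonical scheme is suboptimal for all large $N$. The coefficient in Result 3 agrees with a formal average of the pointwise excess of [10].

Section II expresses the fidelity as a balance between information and disturbance. Section III treats finite $N$. Section IV completes the proof of Result 1, and Sec. V proves Results 2 and 3. The longer computations are in the appendices.

## II. Preliminaries

### A. Reduction to seeds

Write $n=N/2$, $t=r^2$ and $\rho=(1+r\cos\theta\,\sigma_x+r\sin\theta\,\sigma_y)/2$. For a POVM $\{O_\chi\}$ the best guess gives [2]

$$
F=\frac{1+\Delta}2,\qquad \Delta=\sum_\chi\Big|\int dw\,\frac{d\theta}{2\pi}\,\big(\sqrt{1-t},\,r\cos\theta,\,r\sin\theta\big)\,{\rm tr}(\rho^{\otimes N}O_\chi)\Big| .
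$$

Sums over outcomes may be integrals.

The state $\rho^{\otimes N}$ is a direct sum of blocks $\rho_{Nj}=(\det\rho)^{n-j}\,{\rm Sym}^{2j}\rho$, with multiplicities $n_j=\binom N{n-j}\frac{2j+1}{n+j+1}$. At $\theta=0$ define, suppressing the index $j$,

$$
p_m=n_j\langle jm|\rho_{Nj}|jm\rangle,\qquad b_m=n_j\,r\,\langle jm|\rho_{Nj}|j,m+1\rangle,\qquad s_m=\sqrt{(j-m)(j+m+1)},
$$

with $b_j=b_{-j-1}=0$. These numbers are nonnegative, and $p_{-m}=p_m$, $b_{-m}=b_{m-1}$, $s_{-m}=s_{m-1}$.

We regard $(r,j,m)$ as random variables, with $r\sim w$ and $P(j,m|r)=p_m$. For blocks with $P(j)>0$ put $P_m=P(m|j)$ and

$$
\alpha_m=\frac1{P(j)}\int\sqrt{1-t}\,p_m\,dw,\qquad \beta_m=\frac1{P(j)}\int b_m\,dw .
$$

A family of *seeds* in block $j$ consists of numbers $u_{\chi m}\ge0$ with $\sum_\chi u_{\chi m}^2=1$ for each $m$. We write $u_m$ for the unit vector $(u_{\chi m})_\chi$. With $|u_\chi\rangle=\sum_mu_{\chi m}|jm\rangle$, the seeds define the POVM $e^{-i\phi J_z}|u_\chi\rangle\langle u_\chi|e^{i\phi J_z}\,d\phi/2\pi$. This is an unsharp measurement of $J_z$, with $P(\chi|r,j,m)=u_{\chi m}^2$, followed by the canonical phase measurement. As in [2], it gives $\Delta=\sum_jP(j)\Delta_j(u)$, where

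$$
\Delta_j(u)=\sum_\chi\Big|\Big(\sum_m\alpha_mu_{\chi m}^2,\ \sum_m\beta_mu_{\chi m}u_{\chi,m+1}\Big)\Big|. \tag{2.1}
$$

The canonical scheme has the single seed $u\equiv1$.

Every POVM is matched or beaten, *for all priors at once*, by one choice of seeds. To see this, compress its elements to the irreducible subspaces, split them into rank-one operators $|v\rangle\langle v|$, and use $|v_m|/\sqrt{n_j}$ as seeds. By the triangle inequality $\Delta$ does not decrease. It therefore suffices to consider seeds, which can be chosen independently in each block.

### B. Information and disturbance

Define

$$
h_m(r)=\frac{b_m+b_{m-1}}{2p_m},\qquad \mathbf a_m=(a^0_m,a^x_m)=\mathbb E\big[(\sqrt{1-t},\,h_m)\,\big|\,j,m\big],\qquad \bar\Delta=\mathbb E|\mathbf a_m| .
$$

The *deficit* of block $j$ is $d_j(u)=\mathbb E[|\mathbf a_m|\,|\,j]-\Delta_j(u)$. Thus

$$
F=\frac{1+\bar\Delta-\mathcal D}2,\qquad \mathcal D=\sum_jP(j)\,d_j(u). \tag{2.2}
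$$

In (2.1) use $2uu'=u^2+u'^2-(u-u')^2$, and write each length as a maximal scalar product. This gives

$$
d_j(u)=\min_{\{\mathbf R_\chi\}}\Big\{\mathbb E\big[|\mathbf a_m|-\mathbf R_\chi\cdot\mathbf a_m\,\big|\,j\big]+\sum_\chi R^x_\chi D_\chi\Big\},\qquad D_\chi=\frac12\sum_m\beta_m(u_{\chi,m+1}-u_{\chi m})^2, \tag{2.3}
$$

where the $\mathbf R_\chi=(R^0_\chi,R^x_\chi)$ are unit vectors with nonnegative components.

Both terms are nonnegative. The first is the cost of not knowing $m$, and the second is the damage that measuring $m$ does to the phase. If $j\le1/2$, then $\mathbf a_m$ does not depend on $m$, so $d^{\rm can}_j=0$.

### C. Basic estimates

The symbol $\lesssim$ means inequality up to an absolute constant, and $C$ may change from line to line. For $j\ge1/2$, let $q_r(m)=P(m|j,r)$, let $\langle\cdot\rangle$ denote the average over $q_r$, and put $\xi=rm^2/j$. Appendix A gives a function $\mu_m(r)$ such that

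$$
r\,\partial_r\sqrt{q_r}=(\mu_m-\langle\mu\rangle)\sqrt{q_r},\qquad \Big|\mu_m-\frac{rj}{1+r}\Big|\le\xi+\frac12,\qquad\langle\xi^l\rangle\le C_l\quad(l\ge1). \tag{2.4}
$$

It also shows that

$$
t/2\le h_m\le r+t\sqrt{2j},\qquad j^2(h_m-r)^2\lesssim(1+\xi)^3. \tag{2.5}
$$

Let $\hat r=j/n$ and $\mathbf r=(\sqrt{1-r^2},r)$, and define $\hat{\mathbf r}$ likewise. By (2.4), $\|\sqrt{q_r}-\sqrt{q_{\hat r}}\|\lesssim\min(1,|\ln(r/\hat r)|)$ in the $\ell^2$ norm. Hence

$$
\|\sqrt{q_r}-\sqrt{q_{\hat r}}\|\lesssim|r-\hat r|/\hat r. \tag{2.6}
$$

We measure fluctuations by

$$
\zeta=\sqrt N(r-\hat r),\qquad \Xi=1+\sqrt N\,|\mathbf r-\hat{\mathbf r}|+|m|/\sqrt N .
$$

Each moment of $\Xi$ given $r$ is bounded uniformly in $r$ and $N$ (Appendix B).

Two more inequalities will be used. By (2.5), $\sqrt{1-t}+2h_m\ge1$, so any average of the vectors $\mathbf a_m$ has length at least $1/\sqrt5$. For any distribution of $m$, with mean vector $\bar{\mathbf a}$ and $\mathbf R=\bar{\mathbf a}/|\bar{\mathbf a}|$, it follows that

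$$
\mathbb E[|\mathbf a_m|-\mathbf R\cdot\mathbf a_m]\le\frac{{\rm Var}\,\mathbf a_m}{2|\bar{\mathbf a}|}\lesssim{\rm Var}\,\mathbf a_m . \tag{2.7}
$$

Finally, for any joint law of $(r,m)$ with conditional laws $q_r$, any vector function $f$ and any reference point $\hat r$, Appendix C shows that

$$
{\rm Var}\,\mathbb E[f(r)|m]\le64\,\Big(\mathbb E|f(r)-f(\hat r)|^4\ \,\mathbb E\|\sqrt{q_r}-\sqrt{q_{\hat r}}\|^4\Big)^{1/2}. \tag{2.8}
$$

## III. Finite number of copies

### A. Up to three copies

Only the blocks $j=1$ for $N=2$ and $j=3/2$ for $N=3$ need attention. Replacing $u_{\chi m}$ by $[(u_{\chi m}^2+u_{\chi,-m}^2)/2]^{1/2}$ does not decrease (2.1), by the Schwarz inequality. We may thus take seeds of the form $(x,y,x)$ or $(x,y,y,x)$. Each contributes

$$
\big|(A_1x^2+A_2y^2,\ 2B_1xy+B_2y^2)\big|
$$

with nonnegative coefficients.

In both cases $A_1B_2\le2B_1A_2$. For $N=2$ this holds because $B_2=0$. For $N=3$ we have

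$$
8p_{3/2}=1,\qquad 8p_{1/2}=1+2t,\qquad 8b_{1/2}=\sqrt3\,t,\qquad 8b_{-1/2}=2t+t^2,
$$

so $A_1\le A_2$ and $B_2\le2B_1$.

Write $(A_1+A_2,\,2B_1+B_2)=L\,(c,s)$ with $c^2+s^2=1$, so that $L$ is the canonical value. Put

$$
Y_1=cA_1+sB_1,\qquad z=cA_2+sB_2,\qquad Y_2=z+sB_1,
$$

$$
\eta=2cB_1-sA_1=sA_2-cB_2=(2B_1A_2-A_1B_2)/L\ge0 .
$$

Then $Y_1+Y_2=L$. Since $sA_1\le2cB_1\le(1+c)B_1$, we have $(1-c)A_1\le sB_1$, that is, $Y_1\ge A_1$. Since $\eta^2\le(2cB_1)(sA_2)\le2sB_1z$, we also have $Y_2^2\ge z^2+\eta^2=A_2^2+B_2^2$.

The quartic $(Y_1x^2+Y_2)^2-(A_1x^2+A_2)^2-(2B_1x+B_2)^2$ has a double root at $x=1$ and no cubic term. It therefore equals

$$
(x-1)^2\big[(Y_1^2-A_1^2)(x^2+2x)+Y_2^2-A_2^2-B_2^2\big],
$$

which is nonnegative for $x\ge0$. By homogeneity each seed contributes at most $Y_1x^2+Y_2y^2$. Summing over seeds gives $\Delta_j(u)\le L$, so the canonical scheme is optimal for every prior.

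### B. Four or more copies

Take $w=(1-\epsilon)\delta_0+\epsilon\delta_1$ and $j=n$. Up to a common factor, $\alpha_m=1-\epsilon$, and the $\beta_m$ are the numbers $\epsilon\big[\binom Nk\binom N{k+1}\big]^{1/2}$, $0\le k<N$. Let $B$ be their sum, and let $\beta=\epsilon\sqrt N$ be the last one.

Consider the two seeds $(1,\dots,1,\sqrt{1-y})$ and $(0,\dots,0,\sqrt y)$. They give

$$
(1-\epsilon)y+\Big[(1-\epsilon)^2(N+1-y)^2+\big(B-\beta+\beta\sqrt{1-y}\big)^2\Big]^{1/2}.
$$

At $y=0$ this is the canonical value, and its derivative there is

$$
\frac{B\,[B-(N+1)\beta]}{2(1-\epsilon)(N+1)^2}+O(\epsilon^4).
$$

For $N\ge4$ we have $B/\beta\ge2+(N-2)\sqrt6>N+1$. The canonical seed is thus not optimal when $\epsilon$ is small.

For example, let $N=4$ and $\epsilon=1/5$. The seeds $(\frac34,1,1,1,\frac34)$ and $\frac{\sqrt7}4(1,0,0,0,1)$ give $80P(2)\Delta_2\approx24.38$, against the canonical $24.30$. By continuity the strict inequality persists for smooth priors close to $w$.

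Now suppose that $\mathcal R_N=0$ for some $N\ge4$, and take seeds whose regret tends to zero. For the pure prior $\delta_1$, Eq. (2.1) reads

$$
\Delta_n(u)=\sum_m\beta_m\big(1-\tfrac12\|u_{m+1}-u_m\|^2\big).
$$

Hence $\|u_{m+1}-u_m\|\to0$ for all $m$ in the block $j=n$. For any prior, $\Delta_n$ is a Lipschitz function of the vectors $u_m$, and takes the canonical value when they coincide. It therefore tends to the canonical value for the two-point prior above, which is a contradiction. Thus $\mathcal R_N>0$ for all $N\ge4$, and it remains to prove the bounds of Result 1 for large $N$.

## IV. Asymptotics: the worst prior

### A. Upper bounds

Apply (2.8) given $j$, with $f=\mathbf r$, and use (2.6). Equations (2.4) and (2.5) control the remaining part $h_m-r$ of $\mathbf a_m$. With (2.7) we obtain

$$
d_j^{\rm can}\lesssim j^{-2}\,\mathbb E[\Xi^4|j]. \tag{4.1}
$$

If $j\le K\sqrt N$ with $K\ge1$, then $r\le3K\Xi/\sqrt N$. Choosing $\mathbf R=(1,0)$ in (2.3) and using (2.5) gives

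$$
d_j^{\rm can}\lesssim\mathbb E[h_m^2|j]\lesssim K^5N^{-1}\,\mathbb E[\Xi^4|j]. \tag{4.2}
$$

With $K=1$, these bounds show that $\mathcal D^{\rm can}\lesssim1/N$ for every prior.

We now define the latitude scheme. For $j\ge N^{3/4}$ it is canonical. For $j<N^{3/4}$ it has the seeds

$$
u_{\chi m}=\Lambda(N^{1/4}\vartheta_m-\chi),\quad\chi\in\mathbb Z,\qquad \vartheta_m=\sum_{l=-j}^{m-1}\frac1{s_l},
$$

where $\Lambda(z)=\sin\big(\frac\pi2\cos^2\frac{\pi z}2\big)$ for $|z|\le1$ and $\Lambda(z)=0$ otherwise. The squares of the integer translates of $\Lambda$ sum to one. The number $\vartheta_m$ is a discrete version of the latitude $\arcsin(m/j)$, counted from the south pole. Smooth partitions of unity are a familiar way of building unsharp measurements; see, e.g., [11].

The resolution $N^{-1/4}$ balances the two terms of (2.3). Appendix D shows that, for large $N$ and every prior,

$$
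d_j^{\rm lat}\lesssim N^{-3/2}\,\mathbb E[\Xi^C|j]\qquad(j<N^{3/4}). \tag{4.3}
$$

Together with (4.1), this gives

$$
0\le\mathcal D^{\rm opt}\le\mathcal D^{\rm lat}\lesssim N^{-3/2}. \tag{4.4}
$$

The upper bounds of Result 1 follow. So does the fact that the explicit quantity $(1+\bar\Delta)/2$ equals $F^{\rm opt}$ up to $O(N^{-3/2})$, uniformly in the prior.

### B. Blocks of intermediate spin

Call a sequence of triples $(N,j,w)$ *regular* if $j/\sqrt N\to\infty$, $j/N\to0$, each moment of $\zeta$ given $j$ stays bounded, and ${\rm Var}(\zeta|j)$ has a limit $v$. In this subsection we work along such a sequence and condition on $j$.

Put $Z=2m/\sqrt N$ and $\bar{\mathbf a}=\mathbb E\,\mathbf a_m$. Appendix C shows that $Z$ tends to a standard normal variable, with all its moments, that $\bar{\mathbf a}\to(1,0)$ and $\bar a^x/\hat r\to1$, and that

$$
j(\mathbf a_m-\bar{\mathbf a})=(0,X)+o(1)\ \text{ in }L^2,\qquad X=-\frac v4(Z^2-1). \tag{4.5}
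$$

The value of knowing $m$ thus depends on the prior through the posterior variance $v$.

We measure how much a family of seeds learns about $m$ by

$$
I(u)=\sum_\chi{\rm Var}_{q_{\hat r}}(u_{\chi m})=\frac12\sum_{m,m'}q_{\hat r}(m)\,q_{\hat r}(m')\,\|u_m-u_{m'}\|^2 .
$$

This does not involve the prior. It changes by $o(1)$ if $q_{\hat r}$ is replaced by a law at total variation distance $o(1)$ from it. By (2.6), $P_m$ is such a law. We claim that

$$
I(u)\to0\quad\Longrightarrow\quad\liminf j^2d_j(u)\ge v^2/16, \tag{4.6}
$$

$$
j^2d_j^{\rm can}\to v^2/16, \tag{4.7}
$$

$$
I(u)\lesssim N\hat r^{-2}\,d_j(u)+o(1). \tag{4.8}
$$

To prove (4.6), take the minimizing vectors in (2.3) and note that

$$
|\mathbf a_m|-\mathbf R_\chi\cdot\mathbf a_m=\tfrac12|\mathbf a_m|\,\big|\mathbf R_\chi-\mathbf a_m/|\mathbf a_m|\big|^2. \tag{4.9}
$$

Keep only the second component on the right. By (4.5), for every fixed $K$,

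$$
j^2d_j(u)\ge\tfrac12\,\mathbb E\min\{K,(X-c_\chi)^2\}-o(1),\qquad c_\chi=j\big(R^x_\chi-\bar a^x/|\bar{\mathbf a}|\big).
$$

Let $\bar u_\chi=\sum_mP_mu_{\chi m}$. By the Schwarz inequality, the joint law $P_mu_{\chi m}^2$ is within $2\sqrt{I(u)}+o(1)$ of the product $P_m\bar u_\chi^2$ in $\ell^1$. The expectation is therefore at least $\inf_c\mathbb E\min\{K,(X-c)^2\}-o(1)$. The functions of $X$ involved are uniformly bounded and uniformly Lipschitz, so we may replace $Z$ by its normal limit. Letting $K\to\infty$ gives $\frac12{\rm Var}X=v^2/16$.

The canonical seed has $I=0$. Hence (4.7) follows from (4.6), (2.7) and (4.5).

To prove (4.8), call $\chi$ *bad* if $R^x_\chi<\hat r/2$, and *good* otherwise. Since $j\hat r\to\infty$, Eq. (4.5) shows that $a_m^x/|\mathbf a_m|\ge3\hat r/4$ with probability tending to one. By (2.3) and (4.9),

$$
P({\rm bad})\lesssim d_j/\hat r^2+o(1),\qquad\sum_{\chi\ \rm good}D_\chi\le2d_j/\hat r .
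$$

Let $Q$ be the law of $m$ given the event $r\ge\hat r/2$, whose probability tends to one. This law is symmetric. For any function $y_m$, the Schwarz inequality gives a variance bound of the type studied in [12]:

$$
{\rm Var}_Q\,y\le\sum_{m<m'}Q_mQ_{m'}(m'-m)\sum_{m\le l<m'}(y_{l+1}-y_l)^2=\sum_lT_l\,(y_{l+1}-y_l)^2,
$$

where $T_l=\sum_{m>l}mQ_m$. By (A4), $T_l\lesssim j\hat r^{-2}\beta_l\lesssim N\beta_l/\hat r$. The good seeds thus contribute $\lesssim Nd_j/\hat r^2$ to $\sum_\chi{\rm Var}_Q\,u_{\chi m}$. The bad ones contribute at most $2P({\rm bad})$. This proves (4.8).

### C. Lower bounds

Given $r_0$, consider the priors and the set of spins

$$
w_A=\tfrac12\big(\delta_{r_0}+\delta_{r_0+1/\sqrt N}\big),\qquad w_B=\delta_{r_0},\qquad S=\{j:|\hat r-r_0|\le1/\sqrt N\}.
$$

The set $S$ has $\sqrt N+O(1)$ elements. Suppose that $r_0\to0$ and $\sqrt N r_0\to\infty$. By (B2), there are absolute constants $c_0,v_0>0$ such that eventually, for all $j\in S$,

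$$
P_A(j),\,P_B(j)\ge c_0/\sqrt N,\qquad{\rm Var}_A(\zeta|j)\ge v_0,\qquad{\rm Var}_B(\zeta|j)=0. \tag{4.10}
$$

Since $|\zeta|\le2$, any choice of $j\in S$ gives regular sequences after passing to a subsequence.

Assume that, along some sequence of values of $N$, there are seeds $u$ with regret $o(N^{-3/2})$. Take $r_0=\kappa N^{-1/4}$ with $\kappa>0$ fixed.

For $w_A$, Eqs. (4.4) and (4.10) show that the average of $d_j(u)$ over $S$ is eventually at most $C_1N^{-3/2}$, with $C_1$ independent of $\kappa$. For $w_B$, Eq. (4.7) with $v=0$ gives $d_j^{\rm opt}=o(N^{-3/2})$ uniformly on $S$. The regret is at least $\frac12\sum_{j\in S}P_B(j)[d_j(u)-d_j^{\rm opt}]$, so the average of $d_j(u)$ over $S$ is $o(N^{-3/2})$.

Choose $j\in S$ at which both deficits are at most three times their averages. Applying (4.8) to $w_B$ gives $I(u)\to0$. Applying (4.6) to $w_A$, with $j^2\sim\kappa^2N^{3/2}/4$, then gives

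$$
3C_1\kappa^2/4\ge v_0^2/16 .
$$

This is false for small $\kappa$. Hence $\liminf N^{3/2}\mathcal R_N>0$.

For the canonical scheme use $w_A$ with $r_0=K/\sqrt N$. There is a fixed $K$ such that, for all large $N$ and all $j\in S$,

$$
P_A(j)\ge c_0/\sqrt N,\qquad j^2d_j^{\rm can}\ge v_0^2/32 .
$$

Otherwise we could choose violations with $K\to\infty$ and $N\ge K^4$, contradicting (4.10) or (4.7). For this $K$, summing over $S$ gives $\mathcal D^{\rm can}\gtrsim1/N$, while $\mathcal D^{\rm opt}\lesssim N^{-3/2}$. This completes the proof of Result 1.

## V. Asymptotics: a fixed prior

Let $w$ be as in Result 2. Constants may now depend on $w$. We have $w([0,x])\lesssim x^2$, and the indicator of $r\le x\Xi$ is at most $\Xi^3\min\{1,(x/r)^3\}$. Therefore

$$
\mathbb E[\Xi^C;\ r\le x\Xi]\lesssim x^2,\qquad \mathbb E[\Xi^C;\ j\le J]\lesssim(J/N)^2\quad(J\ge\sqrt N). \tag{5.1}
$$

Put $K=\ln\ln N$, and consider first $K\sqrt N\le j\le N/K$. Near the centre, the density of $r$ divided by $2W_0\hat r$ tends to one at fixed $\zeta$, and is $\lesssim1+|\zeta|$. By (B2), the rest of the prior makes an exponentially small contribution. Dominated convergence shows that $P(j)\sim8W_0j/N^2$, and that $\zeta$ given $j$ tends to a standard normal variable with all its moments.

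Every such sequence is thus regular, with $v=1$. By (4.7), uniformly in this range,

$$
P(j)\,d_j^{\rm can}=\frac{W_0+o(1)}{2N^2j}. \tag{5.2}
$$

By (4.2) and (5.1), the blocks $j<K\sqrt N$ contribute $O(K^7/N^2)$ to $\mathcal D^{\rm can}$. By (4.1), the blocks $j>N/K$ contribute $O(K^2/N^2)$. Summing (5.2), we find

$$
\mathcal D^{\rm can}=\Big(\frac{W_0}4+o(1)\Big)\frac{\ln N}{N^2}. \tag{5.3}
$$

In the latitude scheme, the blocks $j<N^{3/4}$ contribute only $O(N^{-2})$, by (4.3) and (5.1). The harmonic sum now starts at $N^{3/4}$, which halves its leading term.

No measurement does better. If $KN^{3/4}\le j\le N/K$ and $d_j(u)\le d_j^{\rm can}$, then (4.8) gives $I(u)\lesssim N^3/j^4+o(1)\to0$. By (4.6) and (4.7), $d_j^{\rm opt}\sim d_j^{\rm can}$ uniformly in this range. Consequently

$$
\mathcal D^{\rm opt}\sim\mathcal D^{\rm lat}\sim\frac{W_0}8\,\frac{\ln N}{N^2}. \tag{5.4}
$$

Equations (2.2), (5.3) and (5.4) prove Result 2. Under the further assumptions of Result 3, Appendix E shows that

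$$
\bar\Delta=1-1/N+O(N^{-2}). \tag{5.5}
$$

Result 3 follows from (2.2), (5.4) and (5.5).

## VI. Conclusions

The distribution of $J_z$ is the same for all equatorial states. Once $j$ is known, however, $J_z$ carries information about the purity, and reading it disturbs the phase. Whether it is worth reading depends on how uncertain the purity still is, and hence on the prior. From four copies on, no measurement makes the right choice for all priors, and the best compromise has regret of order $N^{-3/2}$.

For the fixed priors of Result 2, the purities between $N^{-1/2}$ and $1$ add up to a logarithmic correction. The half that comes from $r<N^{-1/4}$ can be recovered without knowing the prior, and the other half cannot be recovered by any measurement.

We have not determined the best constants in Result 1, or whether $N^{3/2}\mathcal R_N$ converges.

## Appendix A: Matrix elements of the blocks

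Let $j\ge1/2$ and $j_\pm=j\pm m$. We take $0<r<1$; ratios are extended to the endpoints by continuity.

**Exact identities.** Represent $|jm\rangle$ by the monomial $X^{j_+}Y^{j_-}/\sqrt{j_+!\,j_-!}$, and expand $(X+rY)^{j_+}(rX+Y)^{j_-}$. With $c_j=n_j2^{-N}(1-t)^{n-j}$, this gives

$$
p_m=c_j\sum_k\binom{j_+}k\binom{j_-}kt^k,\qquad b_m=c_js_m\sum_k\binom{j_+}k\binom{j_--1}k\frac{t^{k+1}}{k+1}.
$$

Comparing coefficients, for $m<j$,

$$
p_m-p_{m+1}=(2m+1)\,b_m/s_m. \tag{A1}
$$

Normalize the terms of $p_m$ to a probability distribution $\pi_k$, with mean $\mu=\mu_m$, variance $V$ and third cumulant $K_3$. Then $t\partial_t\mu=V$, and the first relation in (2.4) holds.

The polynomial $p_m/c_j$ equals $(1-t)^dP_d^{(0,2|m|)}\big(\frac{1+t}{1-t}\big)$, with $d=j-|m|$. Jacobi polynomials have all their zeros in $(-1,1)$ [13], so this polynomial has only negative zeros. Hence $k$ is distributed as a sum of independent Bernoulli variables, and $|K_3|\le V\le\mu$.

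Put $\nu=(1-t)\mu+tj$ and $x_m=s_mb_m/p_m$. We use the recurrence $(k+1)^2\pi_{k+1}=t(j_+-k)(j_--k)\pi_k$. Writing $j_++1=(j_+-k)+(k+1)$, it gives

$$
x_m=t(j_++1)\sum_k\pi_k\frac{j_--k}{k+1}=\mu+t(j_--\mu)=\nu-tm. \tag{A2}
$$

Summing the recurrence with the weights $1$ and $k+1-\mu$ gives

$$
r^2j^2-\nu^2=(1-t)\big[tm^2+(1-t)V\big],\qquad2\nu V=\mu^2+V-(1-t)K_3. \tag{A3}
$$

The first sum also shows that $\mu^2\le tj_+j_-$, and it is equivalent to $x_mx_{-m}=tj_+j_--(1-t)^2V$. From (A2) at $\pm m$,

$$
s_{m-1}b_{m-1}-s_mb_m=2tm\,p_m,\qquad\text{so}\qquad s_lb_l=2t\sum_{m>l}m\,p_m. \tag{A4}
$$

Differentiating $p_m$ and $s_mb_m=x_mp_m$, and eliminating $V$ by the formula for $x_mx_{-m}$, we get

$$
t(1-t)\partial_tp_m=(\nu-nt)p_m,\qquad(1-t)\partial_tb_m=s_mp_m-(n+m+1)b_m. \tag{A5}
$$

**Proof of (2.4) and (2.5).** By (A3), $\nu\le rj$ and

$$
\frac{rj}{1+r}-\mu=\frac{rj-\nu}{1-t}=\frac{tm^2+(1-t)V}{rj+\nu}\in\Big[0,\ \xi+\frac12\Big]. \tag{A6}
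$$

Summation by parts in (A4) gives $2t\langle mf(m)\rangle=\langle x_m[f(m+1)-f(m)]\rangle$, where $0\le x_m\le2rj$. With $f=m^{2l-1}$ this yields $\langle m^{2l}\rangle\le C_l(j/r)(1+\langle m^{2l-2}\rangle)$. Induction completes (2.4).

Let $e_m=b_m/p_m$, so that $h_m=(e_m+e_{-m})/2$. Since $s_{\pm m}\le2j$, we have $h_m\ge\nu/(2j)\ge t/2$. By (A2), for $m<j$,

$$
e_m\le r+tj_-/s_m\le r+t\sqrt{2j}. \tag{A7}
$$

If $|m|>j/2$, then $rj\le4\xi$, and (A7) gives the last bound of (2.5). If $|m|\le j/2$, that bound follows from (A6) and the expansion

$$
jh_m=\nu\Big[1+\frac{m^2}{2j^2}+O\Big(\frac1j+\frac{m^4}{j^4}\Big)\Big].
$$

**A limit.** Let $r\to0$ and $rj\to\infty$. Uniformly for bounded $\xi$, Eq. (A6) gives $\mu\sim\nu\sim rj$, and then (A3) gives $V\sim rj/2$. Therefore

$$
\mu_m=\frac{rj}{1+r}-\frac\xi2-\frac14+o(1),\qquad j(h_m-r)=-\frac14+o(1). \tag{A8}
$$

In the same range, (A1) gives $\ln(p_{m+1}/p_m)=-(2m+1)(r/j)(1+o(1))$, so $p_m\propto e^{-\xi+o(1)}$. By the moment bounds, $m\sqrt{2r/j}$ tends under $q_r$ to a standard normal variable, with all its moments.

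**Differences.** For $m<j$ put $g_m=x_m/s_m^2$, and set $g_j=0$. By (A2),

$$
g_m\le\min\{t,\ 2rj/s_m^2\}. \tag{A9}
$$

Let $\Gamma=t-b_m^2/(p_mp_{m+1})$, which is nonnegative because $\rho_{Nj}\ge0$. From $x_mp_m=x_{-m-1}p_{m+1}=s_mb_m$ and (A1) we find

$$
\nu_m-\nu_{m+1}=(2m+1)\Gamma,\qquad s_m^2\Gamma=ts_m^2-x_mx_{-m-1}.
$$

Insert $x_{-m-1}=x_{-m}+t-(2m+1)\Gamma$ in the second relation, and use (A1) again. The result is

$$
\Gamma s_m^2\,\frac{p_{m+1}}{p_m}=(1-t)\big[t(j_--\mu)+(1-t)V\big]\le(1-t)x_m .
$$

Thus $\Gamma\le(1-t)b_m/(s_mp_{m+1})$. The symmetry $m\mapsto-m-1$ gives $\Gamma\le(1-t)g_m$ as well. The geometric mean of the two bounds gives $\Gamma\le(1-t)r/s_m$. Using also $s_m^2-s_{m+1}^2=2(m+1)$, we conclude that

$$
s_m|\mu_{m+1}-\mu_m|\le r|2m+1|,\qquad s_m|e_{m+1}-e_m|\le t+|2m+1|\,g_m+2|m+1|\,g_{m+1}. \tag{A10}
$$

Finally, differentiating (A2) and using $V\le\mu\le rs_m$ gives

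$$
0\le\partial_re_m\le2+2rj_-/s_m\qquad(m<j). \tag{A11}
$$

## Appendix B: The distribution of $j$

Let ${\rm Bin}_r$ be the binomial distribution with parameters $N$ and $(1+r)/2$. Summing the eigenvalues of a block gives

$$
P(j|r)={\rm Bin}_r(n+j)\cdot\frac{2j+1}{n+j+1}\sum_{i=0}^{2j}\Big(\frac{1-r}{1+r}\Big)^i. \tag{B1}
$$

The sum is at most $\min(2j+1,1/r)$, and $2j+1\le Nr+\sqrt N(1+|\zeta|)$. Treating $r\sqrt N\ge1$ and $r\sqrt N<1$ separately, we see that the factor after ${\rm Bin}_r$ is $\lesssim1+\zeta^2$.

The relative entropy of the Bernoulli laws with parameters $(1+\hat r)/2$ and $(1+r)/2$ is at least their squared Hellinger distance, which is at least $|\mathbf r-\hat{\mathbf r}|^2/4$. By the Chernoff bound, the event $\sqrt N|\mathbf r-\hat{\mathbf r}|\ge y$ has ${\rm Bin}_r$ probability at most $2e^{-y^2/4}$. Moreover, $n+m$ is binomial with parameters $N$ and $1/2$ for every $r$. This bounds the moments of $\Xi$.

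If $j/\sqrt N\to\infty$ and $j/N\to0$, Stirling's formula and Pinsker's inequality turn (B1) into

$$
P(j|r)=\sqrt{\frac2{\pi N}}\,\big(e^{-\zeta^2/2}+o(1)\big),\qquad P(j|r)\lesssim\frac{1+\zeta^2}{\sqrt N}\,e^{-\zeta^2/2}. \tag{B2}
$$

The first relation holds uniformly for bounded $\zeta$, and the second holds for all $r$.

## Appendix C: Posterior means

In this appendix $\mathbb E_r$ averages over the marginal law of $r$, with $m$ held fixed as an index. Put

$$
\bar s=\mathbb E_r\sqrt{q_r},\qquad \delta_r=\sqrt{q_r}-\bar s,\qquad \bar q=\mathbb E_rq_r=\bar s^2+\mathbb E_r\delta_r^2,\qquad \tilde f=f-\mathbb E_rf .
$$

Bayes' rule gives

$$
\bar q\ \mathbb E[\tilde f|m]=\mathbb E_r\big[\tilde f\delta_r(\sqrt{q_r}+\bar s)\big]=2\bar s\,\mathbb E_r[\tilde f\delta_r]+\mathbb E_r[\tilde f\delta_r^2]. \tag{C1}
$$

Since $\mathbb E_r(\sqrt{q_r}+\bar s)^2\le4\bar q$, the Schwarz inequality gives ${\rm Var}\,\mathbb E[f|m]\le4\,\mathbb E_r[|\tilde f|^2\|\delta_r\|^2]$. Centring at most doubles an $L^4$ norm, so (2.8) follows.

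Now take a regular sequence and condition on $j$. Let $\varepsilon=\sqrt N/j$ and $\hat q=q_{\hat r}$. Then $r/\hat r=1+\varepsilon\zeta/2$, and $\xi=Z^2/2$ at $r=\hat r$.

By (2.6), $\bar q-\hat q\to0$ in $\ell^1$. The moments of $Z$ under $\bar q$ are bounded: use (2.4) if $r\ge\hat r/2$, and $|Z|\le2/\varepsilon\le2|\zeta|$ otherwise. The normal limit of $Z$ then follows from Appendix A.

By (2.4) and (A8), uniformly for bounded $\zeta$,

$$
r\,\partial_r\sqrt{q_r}=-\tfrac14(Z^2-1)\sqrt{\hat q}+o(1)\quad\text{in }\ell^2 .
$$

Integrate this in $\ln r$, and use (2.6) to control large $\zeta$. We obtain

$$
\delta_r/\varepsilon=-\tfrac18(\zeta-\mathbb E\zeta)(Z^2-1)\sqrt{\hat q}+o(1), \tag{C2}
$$

where the $\ell^2$ norm of the error tends to zero in $L^4$.

Take $f=\sqrt N\,\mathbf r$, so that $\tilde f=(0,\zeta-\mathbb E\zeta)+o(1)$ in $L^4$. Let $\lambda(m)=\mathbb E_r\delta_r^2/\bar q\in[0,1]$. Then (C1) reads

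$$
\sqrt{\bar q}\ j\big(\mathbb E[\mathbf r|m]-\mathbb E\mathbf r\big)=2\sqrt{1-\lambda}\ \mathbb E_r[\tilde f\delta_r/\varepsilon]+O\Big(\big(\lambda\,\mathbb E_r[|\tilde f|^2\delta_r^2/\varepsilon^2]\big)^{1/2}\Big).
$$

We have $\sum_m\bar q\lambda=\mathbb E_r\|\delta_r\|^2\to0$, and hence $\sum_m\hat q\lambda(Z^2-1)^2\to0$. By (C2), the right-hand side is $(0,X)\sqrt{\hat q}+o(1)$ in $\ell^2$. The moment bounds allow us to replace $\hat q$ by $\bar q$ here.

Finally, $j(h_m-r)\to-1/4$ in $L^2$, by (A8), (2.4) and (2.5). This proves (4.5), together with $\bar{\mathbf a}\to(1,0)$ and $\bar a^x/\hat r\to1$.

## Appendix D: The deficit of the latitude scheme

Write $A\preceq B$ for $A\le C\Xi^CB$. Let $1/2\le j<N^{3/4}$, with $N$ large.

The *window* $M_\chi$ is the set of $m$ with $u_{\chi m}\ne0$. Each $m$ lies in at most two windows. The steps $1/s_l$ inside a window add up to less than $2N^{-1/4}$, so its width is at most $4jN^{-1/4}\le\min(4\sqrt N,\,j/4)$.

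Fix $(r,j,m,\chi)$ with $m\in M_\chi$. Let $m'\in M_\chi$ and $r'\le\max(r,\hat r)$. There are two cases.

* **Case (a):** $j\le4\Xi\sqrt N$. Then $r'\le9\Xi/\sqrt N$.
* **Case (b):** $j>4\Xi\sqrt N$. Then $r'\le3j/N$, $|m'|\le j/2$ and $s_{\pm m'}\ge j/2$.

In either case, (A9) and (A11) give

$$
|m'|\preceq\sqrt N,\qquad r'^2\preceq N^{-1/2},\qquad g_{\pm m'}(r')\preceq1/N,\qquad|\partial_rh_{m'}(r')|\preceq1. \tag{D1}
$$

In (2.3) we choose $\mathbf R_\chi$ parallel to $\mathbb E[\mathbf a_m|j,\chi]$.

**The first term.** Sum (A10) across the window. By (D1), $h_{m'}(r)$ varies over it by $\preceq N^{-3/4}$, and $\mu_{m'}(r')$ varies by $\preceq r'N^{1/4}$.

The law $q^\chi_r\propto u_{\chi m}^2p_m$ of $m$ given $(j,\chi,r)$ obeys the first relation in (2.4), with its own average. Hence

$$
\Big\|\sqrt{q^\chi_r}-\sqrt{q^\chi_{\hat r}}\Big\|\preceq N^{1/4}|r-\hat r|\preceq N^{-1/4}.
$$

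Pick one $m_\chi\in M_\chi$, and let $f(r)=(\sqrt{1-t},\,h_{m_\chi}(r))$. Then $|f(r)-f(\hat r)|\preceq N^{-1/2}$. Apply (2.8) given $(j,\chi)$, and add the contribution of $h_m-h_{m_\chi}$. This gives

$$
{\rm Var}(\mathbf a_m|j,\chi)\lesssim N^{-3/2}\,\mathbb E[\Xi^C|j,\chi].
$$

By (2.7), the first term of (2.3) obeys the bound (4.3).

**The second term.** Let $\sigma_\chi=\max_{m'\in M_\chi}(s_{m'}+s_{-m'})$. The window has width at most $2\sigma_\chi N^{-1/4}$, and $|s_l^2-s_{l'}^2|\le4j|l-l'|$. Therefore

$$
\sigma_\chi^2/4\le s_{\pm m}^2+4j\big(1+2\sigma_\chi N^{-1/4}\big),\qquad\text{so}\qquad\sigma_\chi\lesssim s_{\pm m}+\sqrt j+jN^{-1/4}.
$$

A nonzero $s_l$ is at least $\sqrt{2j}$. In both cases (a) and (b), it follows that $\sigma_\chi\preceq s_{\pm m}$ whenever $s_{\pm m}\neq0$.

By (D1), $h_m\preceq\sigma_\chi/N$. Thus $R^x_\chi\lesssim\sigma_\chi Y_\chi/N$, where $Y_\chi=\mathbb E[\Xi^C|j,\chi]$.

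Since $\sqrt\Lambda$ is Lipschitz, $(u_{\chi,m+1}-u_{\chi m})^2\lesssim\sqrt N\,s_m^{-2}(u_{\chi m}+u_{\chi,m+1})$. Hence

$$
D_\chi\lesssim\sqrt N\sum_mP_mu_{\chi m}\,\mathbb E\Big[\frac{g_m}{s_m}+\frac{g_{-m}}{s_{-m}}\,\Big|\,j,m\Big],
$$

where terms with zero denominator are omitted. Combining these estimates,

$$
\sum_\chi R^x_\chi D_\chi\lesssim N^{-3/2}\sum_\chi\sum_{m\in M_\chi}P_m\,(u_{\chi m}Y_\chi)\,\mathbb E[\Xi^C|j,m]\lesssim N^{-3/2}\,\mathbb E[\Xi^{2C}|j].
$$

The last step uses $2AB\le A^2+B^2$, Jensen's inequality, and the fact that each $m$ lies in at most two windows. This proves (4.3).

## Appendix E: Expansion of $\bar\Delta$

Let $W$ be as in Result 3, vanishing for $t\ge t_0$, where $t_0<1$. The function $\psi=1+|W'/W|$ is square integrable under the prior. Let $\gamma$ be a smooth compactly supported function equal to $\sqrt{1-t}$ on $[0,t_0]$. Define

$$
\hat t=\frac{j(j+1)}{n^2},\qquad\hat h=\frac{s_m+s_{-m}}N,\qquad\hat{\mathbf a}=(\gamma(\hat t),\,\hat h).
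$$

Note that $\hat t=\hat r^2+O(1/N)$ and $|\hat t-t|\preceq N^{-1/2}$. For $j=0$ we set $\nu=\xi=0$.

**Two error terms.** Put $\delta e=e_m-e_{-m}$ and $\delta s=s_m-s_{-m}$. We use the cases of Appendix D with $m'=m$, which need no restriction on $j$.

In case (b), Eq. (A2) gives $|\delta e|\lesssim(t+r/j)|m|/j\lesssim j|m|/N^2$, and $|\delta s|\lesssim|m|/j$. In case (a), Eq. (A7) gives $|\delta e|\preceq N^{-1/2}$, and $|\delta s|\le\sqrt{2j}\preceq N^{1/4}$. By (5.1), $\mathbb E[\Xi^C;\text{case (a)}]\lesssim1/N$. Therefore

$$
\mathbb E(m\,\delta e)^2\lesssim1,\qquad\mathbb E(\delta s)^2\lesssim1,\qquad\mathbb E|\delta e\,\delta s|\lesssim1/N. \tag{E1}
$$

**The posterior mean.** Integrate (A5) by parts against $W$. The boundary terms vanish. The second identity, averaged over $\pm m$, gives

$$
n|a^x_m-\hat h|\lesssim\mathbb E\big[h_m\psi+|m\,\delta e|\ \big|\ j,m\big].
$$

The right-hand side is bounded in $L^2$, by (E1) and because $\mathbb E[h_m^2|r]\lesssim1$.

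The first identity gives $|\mathbb E[nt-\nu|j,m]|\lesssim\mathbb E[\psi|j,m]$. By (A6),

$$
nt-\nu=\frac n2\big[t-\hat r^2+(r-\hat r)^2\big]+O(1+\xi).
$$

Hence $\mathbb E[t-\hat t|j,m]=O(1/N)$ in $L^2$. Expanding $\gamma(t)$ about $\hat t$ gives the same bound for $a^0_m-\gamma(\hat t)$.

We also have $\hat h^2=\hat t-[4m^2+(\delta s)^2]/N^2$ and $\gamma(\hat t)^2=1-\hat t+O((\hat t-t)^2)$, so $\big|1-|\hat{\mathbf a}|\big|\preceq1/N$. Altogether,

$$
\mathbb E|\mathbf a_m-\hat{\mathbf a}|^2=O(N^{-2}),\qquad\mathbb E(1-|\mathbf a_m|)^2=O(N^{-2}).
$$

Since $\hat{\mathbf a}$ is a function of $(j,m)$, it follows that

$$
2(1-\bar\Delta)=1-\mathbb E|\mathbf a_m|^2+O(N^{-2})=\mathbb E[\gamma(t)-\gamma(\hat t)]^2+\mathbb E[t-2h_m\hat h+\hat h^2]+O(N^{-2}). \tag{E2}
$$

**The two expectations.** Take $\theta=0$, and let $Y_a=2J_a/N-{\rm tr}\,\rho\sigma_a$. Then $\hat t-t$ is the observable $2rY_x+Y_x^2+Y_y^2+Y_z^2$. In the state $\rho^{\otimes N}$, a product of $l$ such centred averages has expectation $O(N^{-\lceil l/2\rceil})$, and $Y_x^2$ has expectation $(1-t)/N$.

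Given $r$, the second moment of $\hat t-t$ is therefore $4t(1-t)/N+O(N^{-2})$, and its third and fourth moments are $O(N^{-2})$. Since $\gamma'(t)^2=1/[4(1-t)]$, the first expectation in (E2) is $\mathbb Et/N+O(N^{-2})$.

For the second, (A2) gives $2h_m\hat h=(4\nu-\delta e\,\delta s)/N$. Summing (A5) over $j$ and $m$ gives $\mathbb E[\nu|r]=nt$. Also, $\hat h^2+(\delta s)^2/N^2$ is the observable $4(J_x^2+J_y^2)/N^2$, whose mean is $t+(2-t)/N$. By (E1), the second expectation is $(2-\mathbb Et)/N+O(N^{-2})$.

The two add up to $2/N+O(N^{-2})$, which proves (5.5).
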